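# Dissecting SVAG: A Short Convergence Proof by Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Balles and Hennig (2018) proved that idealized Stochastic Variance-Adapted Gradient (SVAG) converges at rate $\mathcal O(1/t)$ on smooth, strongly convex functions, although its global step size never decreases. Where does the rate come from? We give a short proof based on one observation: the variance adaptation factors minimize the usual smoothness bound, so the analysis may replace all of them by any single number. Taking that number to be of order $1/t$ leaves a linear recursion and a one-line induction. This removes both applications of Jensen's inequality, the upper bound on the gradient norm, and the nonlinear recursion of the original proof. The theorem is obtained under its original assumptions, with a constant that is never worse.

## 1 Introduction

Consider minimizing a function $f\colon\mathbb R^d\to\mathbb R$ when, at the iterate $\theta_t$, only a stochastic gradient $g_t$ is available, with

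$$
\mathbf E[g_t\mid\theta_t]=\nabla f(\theta_t),\qquad \mathbf{var}[g_{t,i}\mid\theta_t]=\sigma_{t,i}^2 . \tag{1}
$$

Stochastic gradient descent (SGD; Robbins and Monro, 1951) copes with persistent noise by decreasing its step size. The idealized SVAG method of Balles and Hennig (2018) keeps the step size at $1/L$, where $L$ is the smoothness constant, and shrinks each coordinate according to its noise level:

$$
\theta_{t+1}=\theta_t-\frac1L\,\gamma_t\odot g_t,\qquad
\gamma_{t,i}=\frac{\nabla f_{t,i}^2}{\nabla f_{t,i}^2+\sigma_{t,i}^2}. \tag{2}
$$

Their Theorem 1 gives an $\mathcal O(1/t)$ rate for this iteration. This note proves that theorem by a simpler route.

*Notation:* We abbreviate $f_t=f(\theta_t)$, $\nabla f_t=\nabla f(\theta_t)$ and $\mathbf E_t[\cdot]=\mathbf E[\cdot\mid\theta_t]$. A second index selects a coordinate, $\odot$ is the element-wise product, and $f_\ast=\min f$. The starting point $\theta_0$ is fixed. If the denominator in Eq. (2) vanishes, then $g_{t,i}=0$ almost surely and the value of $\gamma_{t,i}$ is immaterial; we take it to be $0$.

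### 1.1 SVAG as a Minimizer of the Smoothness Bound

Suppose we take a step of size $1/L$ after multiplying the $i$-th coordinate of $g_t$ by a factor $w$. In the smoothness bound on the expected change of $f$, this coordinate contributes $q_{t,i}(w)/(2L)$, where

$$
q_{t,i}(w):=w^2\,(\nabla f_{t,i}^2+\sigma_{t,i}^2)-2w\,\nabla f_{t,i}^2 . \tag{3}
$$

This is a convex parabola with vertex at $\gamma_{t,i}$, or the zero function in the degenerate case. Hence

$$
q_{t,i}(\gamma_{t,i})\le q_{t,i}(w)\qquad\text{for all } w\in\mathbb R. \tag{4}
$$

The original proof evaluates the left-hand side. The result is a rational function of random quantities, and most of the subsequent work goes into moving sums and expectations past it. We use the right-hand side instead, with one deterministic $w$ for all coordinates. That expression is linear in $\nabla f_{t,i}^2$ and $\sigma_{t,i}^2$, so it can be summed and averaged directly.

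### 1.2 Overview

Section 2 states the resulting one-step bound and the convergence theorem. Section 3 compares the argument with the original one. Complete proofs are in §A of the supplementary material and rely on no cited result.

### 1.3 Related Work

The closest work is Balles and Hennig (2018, §B.4), which contains the only earlier proof of the theorem that we know of. Eq. (4) is equivalent to the first part of their Lemma 1, because $\mathbf E_t[(wg_{t,i}-\nabla f_{t,i})^2]=q_{t,i}(w)+\nabla f_{t,i}^2$. They use this optimality to motivate SVAG, but not to prove its convergence. Factors of the same form were derived earlier by Schaul et al. (2013) from a quadratic model of the loss.

Bounding an optimal step by a convenient one is the classical way to analyze exact line search. It is used for gradient descent by Karimi et al. (2016, after Theorem 1) and, with a comparison step of order $1/t$, for the Frank–Wolfe method (Jaggi, 2013).

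The closing induction is the standard one for SGD with decreasing step sizes (Nemirovski et al., 2009; Bottou et al., 2018, Theorem 4.7). Our version is closest to that of Oberman and Prazeres (2019, Theorem 3.4). We claim none of these ingredients as new. Our contribution is to show that Eq. (4) reduces the SVAG theorem to this induction.

### 1.4 Smoothness and Strong Convexity

We need two textbook properties of an $L$-smooth, $\mu$-strongly convex function. For all $\theta,v\in\mathbb R^d$,

$$
f(\theta+v)\le f(\theta)+\nabla f(\theta)^Tv+\frac L2\|v\|^2, \tag{5}
$$

$$
\|\nabla f(\theta)\|^2\ge 2\mu\,(f(\theta)-f_\ast). \tag{6}
$$

The second is the Polyak–Łojasiewicz inequality (Polyak, 1963). Both are derived in §A.1, along with the fact that $\mu\le L$.

## 2 Why Is No Schedule Needed?

As in the original theorem, we assume there are constants $c_v,M_v>0$ such that, for all $t$,

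$$
\sum_{i=1}^d\sigma_{t,i}^2\le c_v\|\nabla f_t\|^2+M_v . \tag{7}
$$

### 2.1 Comparison with SGD

A common factor $w$ corresponds to an SGD step of size $w/L$. By Eq. (4), SVAG therefore satisfies the familiar one-step guarantee of SGD for all admissible step sizes at once.

**Lemma 1.** *Suppose $f$ is $L$-smooth and $\mu$-strongly convex, and Eqs. (1), (2) and (7) hold. Then, for every $w\in[0,1/(1+c_v)]$,*

$$
\mathbf E_t[f_{t+1}]\le f_t-\frac{\mu}{L}\bigl(2w-(1+c_v)w^2\bigr)(f_t-f_\ast)+\frac{M_v}{2L}\,w^2 .
$$

(Proof in §A.2)

### 2.2 The Convergence Rate

The algorithm does not depend on $w$. We are thus free to choose a decreasing schedule inside the proof.

**Theorem 1** (Balles and Hennig, 2018, with an explicit constant)**.** *Under the assumptions of Lemma 1, $\mathbf E[f_t-f_\ast]\in\mathcal O(1/t)$. More precisely, take any $\Delta>0$ with $\Delta\ge f_0-f_\ast$ and set*

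$$
A=\frac{(1+c_v)L}{\mu},\qquad B=\frac{LM_v}{2\mu^2},\qquad K=A\Delta+B .
$$

*Then, for all $t\ge0$,*

$$
\mathbf E[f_t-f_\ast]\le\frac{K}{t+K/\Delta}. \tag{8}
$$

(Proof in §A.3)

Like the original result, this concerns exact factors $\gamma_t$ and does not cover estimated ones. The comparison with SGD is between upper bounds at the same iterate, so it does not imply that SVAG attains a lower loss on a given problem.

## 3 Connection to the Original Proof

Both proofs start from Eq. (5) and use Eqs. (6) and (7). We note three differences.

**1) The nonlinear steps disappear.** Balles and Hennig substitute the formula for $\gamma_t$ and arrive at the sum $\sum_i\nabla f_{t,i}^4/(\nabla f_{t,i}^2+\sigma_{t,i}^2)$. To obtain a recursion they can solve, they then need:

- a weighted Jensen inequality over the coordinates;
- an upper bound on $\|\nabla f_t\|^2$ in terms of $f_t-f_\ast$;
- a second Jensen inequality, over the randomness, for a function $x\mapsto c_1x^2/(c_2x+c_3)$;
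- monotonicity of $\mathbf E[f_t]$, to control the remaining denominator.

The outcome is a quadratic recursion, which they solve by passing to reciprocals. Here Eq. (4) replaces all four items, and the recursion is linear.

**2) The constant improves.** Let $\Delta=f_0-f_\ast>0$. Tracking constants through the original proof gives Eq. (8) with $(1+c_v)(L/\mu)^3\Delta+B$ in place of $K=(1+c_v)(L/\mu)\Delta+B$. The right-hand side of Eq. (8) is nondecreasing in $K$, so the new bound is at least as strong for every $t$.

**3) Less structure is used.** The proof uses only Eqs. (5) and (6) with $0<\mu\le L$, so $f$ need not be convex. The formula for $\gamma_t$ enters only through $\sum_iq_{t,i}(\gamma_{t,i})\le\sum_iq_{t,i}(w)$. Eq. (8) therefore also holds if the coordinates are partitioned into blocks and each block $I$ shares the factor $\sum_{i\in I}\nabla f_{t,i}^2\big/\sum_{i\in I}(\nabla f_{t,i}^2+\sigma_{t,i}^2)$, which minimizes $\sum_{i\in I}q_{t,i}$.

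## 4 Conclusion

The optimality property that motivates SVAG also proves its convergence. At each iterate, the variance adaptation factors give a smoothness bound at least as good as that of any SGD step size. Idealized SVAG thus inherits the $\mathcal O(1/t)$ guarantee of a decreasing schedule without running one.

---

# Supplementary Material

## A Mathematical Details

### A.1 Smoothness and Strong Convexity

Since $\nabla f$ is $L$-Lipschitz, Eq. (5) follows from

$$
f(\theta+v)-f(\theta)-\nabla f(\theta)^Tv=\int_0^1\bigl(\nabla f(\theta+\tau v)-\nabla f(\theta)\bigr)^Tv\,d\tau\le\frac L2\|v\|^2 .
$$

The definition of strong convexity and completing the square give

$$
f(\theta+v)\ge f(\theta)+\nabla f(\theta)^Tv+\frac\mu2\|v\|^2\ge f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2\mu}.
$$

Minimizing over $v$ yields Eq. (6). Comparing the first inequality with Eq. (5) shows $\mu\le L$.

### A.2 Comparison with SGD

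*Proof of Lemma 1.* Apply Eq. (5) with $v=-\gamma_t\odot g_t/L$ and take $\mathbf E_t$. The factors $\gamma_t$ are determined by $\theta_t$, while $\mathbf E_t[g_{t,i}]=\nabla f_{t,i}$ and $\mathbf E_t[g_{t,i}^2]=\nabla f_{t,i}^2+\sigma_{t,i}^2$. This gives the first line of

$$
\begin{aligned}
2L\,(\mathbf E_t[f_{t+1}]-f_t)
&\le\sum_i q_{t,i}(\gamma_{t,i})\\
&\le\sum_i q_{t,i}(w) &&\text{by (4)}\\
&\le-\bigl(2w-(1+c_v)w^2\bigr)\|\nabla f_t\|^2+M_vw^2 &&\text{by (3), (7).}
\end{aligned}
$$

Since $2w-(1+c_v)w^2\ge0$, we may insert Eq. (6). Dividing by $2L$ proves the claim. $\square$

### A.3 The Convergence Rate

*Proof of Theorem 1.* Write $e_t=\mathbf E[f_t-f_\ast]$ and $s=t+K/\Delta$, so that $s\ge A\ge1$ and $K/s\le\Delta$. We show $e_t\le K/s$ by induction. For $t=0$, this reads $e_0\le\Delta$.

Suppose it holds at $t$. Apply Lemma 1 with $w=L/(\mu s)$, which is at most $1/(1+c_v)$ because $s\ge A$, and take expectations:

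$$
e_{t+1}\le\Bigl(1-\frac2s+\frac A{s^2}\Bigr)e_t+\frac B{s^2}.
$$

The bracket is at least $(1-1/s)^2\ge0$, so we may insert $e_t\le K/s$. Using $AK/s+B\le A\Delta+B=K$, we obtain

$$
e_{t+1}\le\frac Ks-\frac{2K}{s^2}+\frac{AK/s+B}{s^2}\le\frac Ks-\frac K{s^2}\le\frac K{s+1}. \qquad\square
$$
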